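# Optimal Approximation Rates for Randomly Initialized Neural Networks with General Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski showed that a network on $\mathbb R^n$ with unknown hidden parameters and a bounded coefficient sum can be replaced by a network with $R$ randomly sampled neurons. Their $L_2$ error bound has order $R^{-1/(2n+4)}$ for Lipschitz activations, and it does not tend to zero for merely bounded ones. This paper bounds the error by the modulus of smoothness of the activation at scale $R^{-1/n}$, provided the weight vectors stay away from zero. For Lipschitz activations this gives $O(R^{-1/n})$ in $L_p$, $2\le p<\infty$, which no choice of $R$ features can improve. In the supremum norm it gives $O((\log R/R)^{1/n})$ for all target networks at once. When the weights may approach zero, the exponent becomes $1/(n+1)$. We apply the results to model reference adaptive control.

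## I. Introduction

Neural network versions of Model Reference Adaptive Control (MRAC) usually fix the hidden layer and adapt only the output coefficients. Their stability proofs assume that the fixed neurons can approximate the unknown nonlinearity uniformly [2]. Classical theorems such as [3] provide accurate networks with a bounded coefficient sum, but the hidden parameters depend on the unknown target. One therefore needs to know how many random neurons can replace such a network.

In [1, Theorem 2], Lekang and Lamperski address this question by mollifying the unknown parameters at scale $1/\lambda$ and sampling the resulting integral, following [4]. For Lipschitz activations and a parameter set of positive volume, their $L_2$ bound has order $\lambda^{-1}+\lambda^{n+1}R^{-1/2}$, which is at best $R^{-1/(2n+4)}$. For bounded activations, it contains a term that does not decrease with $R$.

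Faster rates are known under other hypotheses. Smooth targets are treated with ReLU activations in [5], with powers of the ReLU in [6], and with smooth sigmoids in [7]. In [8] and [9], the features are general, but the target has an integral representation whose coefficient function lies in $L_2$, or in $L_q$ with $q>1$. In [10], the authors obtain $R^{-1/2-\beta/(n+1)}$ for Lipschitz activations and $\beta$-Hölder coefficient functions. A finite network has point masses in place of such a function. In [11] and [12], the authors estimate the error of the best linear spaces for networks with bounded coefficient sum, but those spaces need not be spanned by sampled neurons.

To our knowledge, the best bound available for the general Lipschitz activations of [1] is an elementary one. Moving each unknown parameter to its nearest sample gives expected error $O(R^{-1/(n+1)})$. For homogeneous activations such as the ReLU, one parameter is redundant and this improves to $O(R^{-1/n})$.

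We show that the exponent $1/n$ does not require homogeneity. We also obtain convergence for every bounded activation, faster rates for smoother ones, a supremum norm bound, and corresponding lower bounds. The proof combines a signed mollifier, built from affine invariance, with a multilevel sampling scheme.

Sections II and III give the notation and setting. Section IV constructs the mollifier, and Section V contains the main theorem and the lower bounds. Section VI treats MRAC and Section VII concludes. Proofs are in the appendices.

## II. Notation

The set $\mathcal B\subset\mathbb R^n$ is bounded and Borel, with nonempty interior. We write $\|\cdot\|_p$ for the $L_p$ norm under the uniform probability measure on $\mathcal B$, and $\|\cdot\|_\infty$ for the supremum over $\mathcal B$. Lebesgue norms on other sets are written $\|\cdot\|_{L_p}$. Euclidean norms and volumes are written $|\cdot|$, and $\mathbb I$ is an indicator.

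For $x\in\mathbb R^n$ and a parameter $\gamma=(w,b)\in\mathbb R^{n+1}$, put $X=(x,1)$ and $\sigma_\gamma(x)=\sigma(\gamma^\top X)$. Unless stated otherwise, the positive constants $c,C$ depend only on $n$, $\mathcal B$, and the quantities $\Upsilon,\lambda,P_{\min},r$ introduced next.

## III. Background on Base and Random Approximations

Let $\Upsilon\subset(\mathbb R^n\setminus\{0\})\times\mathbb R$ be nonempty and bounded. Fix $\lambda>0$ and let $\Upsilon_\lambda=\Upsilon+(-1/\lambda,1/\lambda)^{n+1}$. The samples $\xi_1,\dots,\xi_R$ are iid with a density $P$ on $\Upsilon_\lambda$ satisfying $P\ge P_{\min}>0$. In [1], $\lambda$ must grow with $R$. Here it stays fixed, so one distribution serves every accuracy.

In the terminology of [1], a *base approximation* and a *random approximation* are, respectively,

$$
f_N=\sum_{i=1}^N\theta_i\sigma_{\gamma_i}\quad\Big(\gamma_i\in\Upsilon,\ \sum_i|\theta_i|\le S\Big),
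\qquad
F_R=\sum_{j=1}^R\vartheta_j\sigma_{\xi_j}.
$$

Let $\tau=1+\sup\{|\gamma^\top X|:\gamma\in\Upsilon_\lambda,\ x\in\mathcal B\}$ and $I=[-\tau,\tau]$.

**Assumption 1.** *The activation $\sigma$ is Borel and $|\sigma|\le D$ on $I$.*

This covers both the bounded and the Lipschitz case of [1]. Values of $\sigma$ at inputs that no neuron receives may be redefined freely.

Fix an integer $r\ge1$ and let $\Delta_u\sigma(t)=\sigma(t+u)-\sigma(t)$. The *modulus of smoothness* is

$$
\omega_r(\sigma,h)_p=\sup_{|u|\le h}\|\Delta_u^r\sigma\|_{L_p(\{t\,:\,t,\,t+ru\in I\})},
$$

with a true supremum when $p=\infty$. It satisfies $\omega_r(\sigma,ah)_p\le\lceil a\rceil^r\omega_r(\sigma,h)_p$ [13, Ch. 2].

Let $\kappa=\inf\{|w|:(w,b)\in\Upsilon\}$. For $M\ge1$, define

$$
\begin{aligned}
d&=n, & E_p(M)&=\omega_r(\sigma,1/M)_p+DM^{-r} &&\text{if }\kappa>0,\\
d&=n+1, & E_p(M)&=\omega_r(\sigma,1/M)_\infty+DM^{-r} &&\text{if }\kappa=0.
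\end{aligned}
$$

Every compact $\Upsilon$ falls in the first case.

Finally, let $\rho=\frac12\min\{1,1/\lambda,\kappa\}$, omitting $\kappa$ if it is zero, and let $\Omega$ be the open $\rho$-neighborhood of $\Upsilon$. All points within distance $\rho$ of $\Omega$ lie in $\Upsilon_\lambda$. If $\kappa>0$, then $|w|\ge\rho$ on $\Omega$.

## IV. Signed Mollified Approximations

The cost of sampling an integral representation is governed by the squared $L_2$ norm of its coefficient function. For a bump of width $1/M$, as used in [1], this has order $M^{n+1}$. We reach the same resolution with order $M^d$.

### A. Integral Representations for Polynomial Activations

**Lemma 1.** *Let $q$ be a univariate polynomial of degree at most $k$, and let $0<\delta\le\rho$. There is a bounded Borel function $G$ on $\Omega\times\mathbb R^{n+1}$, vanishing when $|\beta-\gamma|>\delta/3$, such that for all $\gamma\in\Omega$ and $x\in\mathbb R^n$,*

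$$
\int G(\gamma,\beta)\,q(\beta^\top X)\,d\beta=q(\gamma^\top X),
\qquad
\|G(\gamma,\cdot)\|_{L_2}^2\le C(k+1)^d\delta^{-(n+1)}.
$$

*Proof:* See Appendix I.

*Proof Sketch:* The functions $\beta\mapsto q(\beta^\top X)$ have $n+1$ variables, but they span a space of dimension at most $(k+1)^n$. This bounds the reproducing kernel of that space at an average parameter. An affine change of $x$ carries the bound to any prescribed parameter. Rotations are used for a similar passage from average to worst case on the sphere in [11].

### B. Mollified Representation for General Activations

**Theorem 1.** *Let Assumption 1 hold, and let $M\ge1$ and $0<\delta\le\rho$. There is a bounded Borel function $K$ on $\Omega\times\mathbb R^{n+1}$, vanishing when $|\beta-\gamma|\ge\delta$, such that for all $\gamma\in\Omega$ and $2\le p\le\infty$,*

$$
\|K(\gamma,\cdot)\|_{L_2}^2\le CM^d\delta^{-(n+1)},
\qquad
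\Big\|\sigma_\gamma-\int K(\gamma,\beta)\,\sigma_\beta\,d\beta\Big\|_p\le C\delta^{-(r+d)}E_p(M).
$$

*Proof:* See Appendix II.

## V. Randomly Initialized Approximations

### A. One Round of Sampling

We use truncated importance sampling [14], which gives exponential concentration from an $L_2$ bound alone.

**Lemma 2.** *Let $g$ be a bounded Borel function vanishing outside $\Omega$. Given $k$ iid samples from $P$ and $\ell\ge1$, put $u=\sqrt{\ell/(kP_{\min})}$ and*

$$
\vartheta_j=\frac{g(\xi_j)}{kP(\xi_j)}\,\mathbb I\big\{|g(\xi_j)|\le\|g\|_{L_2}/u\big\},
\qquad
\mathcal E[h]=\int g(\gamma)h(\gamma)\,d\gamma-\sum_{j=1}^k\vartheta_jh(\xi_j).
$$

*Then $|\vartheta_j|\le u\|g\|_{L_2}/\ell$. If $h$ is a fixed bounded measurable map from $\Omega$ into a separable $L_p$ space, $2\le p<\infty$, extended by zero, then with probability at least $1-2e^{-\ell}$,*

$$
\|\mathcal E[h]\|\le4\sqrt p\;u\,\|g\|_{L_2}\sup_{\gamma\in\Omega}\|h(\gamma)\|.
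$$

*Proof:* See Appendix III.

### B. Main Result

Let $f$ be a target function. Any affine shift of the kind allowed in [1] is absorbed into $f$.

**Theorem 2.** *Let Assumption 1 hold, and let $M\ge1$ and $R\in\mathbb N$.*

*i) Let $2\le p<\infty$ and let $f_N$ be a base approximation. With probability at least $1-7e^{-cR/M^d}$, there is a random approximation with $|\vartheta_j|\le CSM^d/R$ for all $j$ and*

$$
\|f-F_R\|_p\le\|f-f_N\|_p+C\sqrt p\,S\,E_p(M).
$$

*ii) Suppose also that $|\sigma(t)-\sigma(t')|\le H|t-t'|^\alpha$ on $I$, with $0<\alpha\le1$. With probability at least $1-CM^{(2n+1)(r+d)/\alpha}e^{-cR/M^d}$, the following holds for all $f$ and all base approximations simultaneously. There is a random approximation with $|\vartheta_j|\le CSM^d/R$ for all $j$ and*

$$
\|f-F_R\|_\infty\le\|f-f_N\|_\infty+CS\big(E_\infty(M)+HM^{-r}\big).
$$

*Proof:* See Appendix IV.

*Proof Sketch:* Mollify $f_N$ with Theorem 1 and sample the integral using one batch of neurons. The sampling error is itself a signed combination of neurons, so it can be mollified and sampled with a fresh batch. Each round shrinks the coefficient function. Halving $M$ each round lets the batch sizes be summable, which avoids a logarithmic loss.

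Correcting a residual with independent batches is the idea of the golfing scheme of Gross [15]. Krieg [16] uses a multilevel scheme to remove logarithmic factors in randomized $L_2$ approximation.

**Corollary 1.** *Let $\kappa>0$ and $\nu\in(0,1)$. Suppose $\omega_r(\sigma,h)_p\le Lh^s$ for all $h>0$, where $0<s\le r$ and $2\le p<\infty$. For each base approximation, with probability at least $1-\nu$, some $F_R$ satisfies*

$$
\|f_N-F_R\|_p\le C\sqrt p\,S(L+D)\Big(\frac{\log(7/\nu)}{R}\Big)^{s/n}. \tag{1}
$$

*If $\sigma$ is $L$-Lipschitz on $I$, then with probability at least $1-\nu$, every base approximation has an $F_R$ with*

$$
\|f_N-F_R\|_\infty\le CS(L+D)\Big(\frac{\log(2R/\nu)}{R}\Big)^{1/n}. \tag{2}
$$

*In both cases $|\vartheta_j|\le CS$. If $\kappa=0$ and $\sigma$ is $L$-Lipschitz, both bounds hold with exponent $1/(n+1)$.*

*Proof:* Take $M^d=cR/\log(7/\nu)$ in part i). In part ii), take $r=\alpha=1$ and $M^d=c'R/\log(2R/\nu)$ with $c'$ small. If the resulting $M$ is less than $1$, take $F_R=0$. ∎

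**Remark 1.** Let $\kappa>0$. Every bounded Borel activation has $\omega_1(\sigma,h)_p\to0$ as $h\to0$ for $p<\infty$, so the error always tends to zero. In (1) one may take $s=1/p$ if $\sigma$ has bounded variation, $s=1$ if it is Lipschitz, and $s=1+1/p$ if it is Lipschitz with $\sigma'$ of bounded variation. Smooth activations allow any $s$.

**Remark 2.** For a Lipschitz activation, fixed confidence, and $\Upsilon$ of positive volume, the bound in [1] reaches error $O(S/M)$ with order $M^{2n+4}$ neurons and coefficients $O(SM^{n+1}/R)$. When $\kappa>0$, Theorem 2 needs order $M^n$ neurons and coefficients $O(SM^n/R)$.

### C. Lower Bounds

Theorem 2 is uniform over classes of activations. The next result concerns the same worst case, so its activations may depend on $R$ or $M$. Call $\sigma$ *normalized* if it is $1$-Lipschitz and bounded by $1$ on $I$.

**Theorem 3.** *Suppose $P$ is bounded and $\Upsilon$ has nonempty interior. Each conclusion below holds with probability at least $1/2$, for large $R$ in i)–iii) and large $M$ in iv). Constants may also depend on $\sup P$, $s$, $A$ and $\varepsilon$.*

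*i) Let $0<s\le r$. There are $\gamma\in\Upsilon$ and $\sigma$, with $|\sigma|\le1$ and $\omega_r(\sigma,h)_\infty\le2^rh^s$, such that every $F_R$ satisfies*
$$\|\sigma_\gamma-F_R\|_2\ge cR^{-s/n}.$$
*The same holds for any random linear space of dimension at most $R$ chosen without knowledge of $\gamma$.*

*ii) Let $\kappa=0$ and $A,\varepsilon>0$. There are $\gamma\in\Upsilon$ and a normalized $\sigma$ such that every $F_R$ with $\sum_j|\vartheta_j|\le R^A$ satisfies*
$$\|\sigma_\gamma-F_R\|_2\ge cR^{-1/(n+1)-\varepsilon}.$$

*iii) Let $\Lambda\ge1$. There are $\gamma\in\Upsilon$ and a normalized $\sigma$ such that every $F_R$ with $\sum_j|\vartheta_j|\le\Lambda$ satisfies*
$$\|\sigma_\gamma-F_R\|_2\ge c\Lambda^{-2}R^{-1/(n+1)}.$$

*iv) Fix $\Lambda\ge1$ and let $R\le c_\Lambda M^n\log M$, with $c_\Lambda>0$ small. There is a normalized $\sigma$ for which some $\gamma\in\Upsilon$, depending on the samples, satisfies $\|\sigma_\gamma-F_R\|_2>\Lambda/M$ for every $F_R$ with $\max_j|\vartheta_j|\le\Lambda M^n/R$.*

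*Proof:* See Appendix V.

**Remark 3.** Part i), which uses the classical orthogonality argument of [3], shows that (1) has the optimal order in $R$. Part ii) shows that the change of exponent at $\kappa=0$ is necessary. By part iii), no construction that keeps the coefficient sum bounded can beat nearest neighbor rounding in order. By part iv), the logarithm in Theorem 2 ii) cannot be removed at the stated coefficient size.

## VI. Application

Consider the plant $\dot x=Ax+B(u+f(x))$, with unknown $f:\mathbb R^n\to\mathbb R^m$. The approximate MRAC design of [2, Ch. 12] requires known features $\Psi$ for which some unknown matrix $\Theta$ satisfies

$$
|f(x)-\Theta^\top\Psi(x)|\le\bar\varepsilon\quad\text{for all }x\text{ in a ball }\mathcal B. \tag{3}
$$

Let $\kappa>0$, let $\sigma$ be $L$-Lipschitz, and take $\Psi=(\sigma_{\xi_1},\dots,\sigma_{\xi_R})^\top$. Suppose each component of $f$ is uniformly within $\varepsilon_N$ of a base approximation. By (2), with probability at least $1-\nu$, condition (3) holds with $|\Theta_{ji}|\le CS$ and

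$$
\bar\varepsilon=\sqrt m\,\Big(\varepsilon_N+CS(L+D)\big(\log(2R/\nu)/R\big)^{1/n}\Big).
$$

The event does not depend on $f$, so one draw serves all such plants.

A sampling error of $\varepsilon$ thus requires $O(\varepsilon^{-n}\log(1/(\varepsilon\nu)))$ neurons. The passage from $L_2$ to $L_\infty$ in [1, Lemma 2] raises the error to the power $2/(n+2)$, so the guarantee there requires at least order $\varepsilon^{-(n+2)^2}$ neurons.

## VII. Conclusion and Future Directions

For weights bounded away from zero, we determined the worst-case order of the $L_p$ error, $2\le p<\infty$, incurred by replacing a base approximation with random neurons. It equals the order attained by the best linear spaces.

Two questions remain open here. 1) For a single target, or with unrestricted coefficients, our supremum norm bounds for Lipschitz activations differ by $(\log R)^{1/n}$. 2) Unlike those of [1], our constants are not explicit, and we have not determined their dependence on $n$.

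## References

[1] T. Lekang and A. Lamperski, "Function approximation with randomly initialized neural networks for approximate model reference adaptive control," arXiv:2303.16251, 2023.

[2] E. Lavretsky and K. Wise, *Robust and Adaptive Control: With Aerospace Applications*. Springer, 2013.

[3] A. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] A. Rahimi and B. Recht, "Weighted sums of random kitchen sinks," *NIPS*, 2008.

[5] A. Lamperski and T. Lekang, "Approximation with random shallow ReLU networks with applications to model reference adaptive control," arXiv:2403.17142, 2024.

[6] X. Liu, T. Mao, and J. Xu, "Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks," arXiv:2505.00351, 2025.

[7] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

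[8] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *JMLR*, vol. 18, 2017.

[9] H. Chen, J. Long, and L. Wu, "A duality framework for analyzing random feature and two-layer neural networks," arXiv:2305.05642, 2023.

[10] G. Ballarin, L. Gonon, and L. Grigoryeva, "Statistical inference with ill-conditioned random weight neural network sieves," arXiv:2611.26410, 2026.

[11] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," *JMLR*, vol. 23, 2022.

[12] J. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, 2024.

[13] R. DeVore and G. Lorentz, *Constructive Approximation*. Springer, 1993.

[14] E. Ionides, "Truncated importance sampling," *J. Comput. Graph. Statist.*, vol. 17, 2008.

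[15] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, vol. 49, 2019.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[18] E. Stein and S. Wainger, "Oscillatory integrals related to Carleson's theorem," *Math. Res. Lett.*, vol. 8, 2001.

## Appendix I: Proof of Lemma 1

Suppose first that $\kappa>0$. Let $V$ be the span of the functions $\beta\mapsto q(\beta^\top X)$, $x\in\mathbb R^n$. Expanding in monomials of $x$ shows that $\dim V\le(k+1)^n$.

Cover $\Omega$ by finitely many balls of radius $\delta/8$. For each ball $U$, let $v_i$ be a basis of $V$ that is orthonormal in $L_2(U)$. Since $\int_U\sum_iv_i^2=\dim V$, we can fix $\gamma_*=(w_*,b_*)\in U$ with $\sum_iv_i(\gamma_*)^2\le\dim V/|U|$. The function $k_U=\sum_iv_i(\gamma_*)v_i$ then satisfies

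$$
\int_Uk_Uv=v(\gamma_*)\quad(v\in V),\qquad\int_Uk_U^2\le\frac{\dim V}{|U|}. \tag{4}
$$

Given $\gamma\in\Omega$, use the first ball $U$ that contains it. Then $|\gamma-\gamma_*|\le\delta/4$ and $|w_*|\ge\rho-\delta/4\ge3\delta/4$. For $\beta=(w_\beta,b_\beta)$, define the linear map

$$
T\beta=\beta+\frac{w_*^\top w_\beta}{|w_*|^2}\,(\gamma-\gamma_*).
$$

It sends $\gamma_*$ to $\gamma$. It differs from the identity by a map of rank at most one and norm at most $1/3$. Hence $\det T\ge2/3$, and $|T\beta-\gamma|\le\frac43|\beta-\gamma_*|\le\delta/3$ on $U$. Moreover,

$$
(T\beta)^\top X=\beta^\top X',\qquad\text{where }X'=(x',1),\quad x'=x+\frac{(\gamma-\gamma_*)^\top X}{|w_*|^2}\,w_*.
$$

The point $x'$ does not depend on $\beta$, so $\beta\mapsto q((T\beta)^\top X)$ belongs to $V$.

Set $G(\gamma,T\beta)=k_U(\beta)/\det T$ for $\beta\in U$, and $G(\gamma,\cdot)=0$ outside $TU$. A change of variables and (4) give

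$$
\int G(\gamma,\beta)q(\beta^\top X)\,d\beta=\int_Uk_U(\beta)\,q((T\beta)^\top X)\,d\beta=q(\gamma^\top X),
$$

as well as $\|G(\gamma,\cdot)\|_{L_2}^2\le3\dim V/(2|U|)$. Only finitely many pairs $(U,\gamma_*)$ occur, so $G$ is bounded and jointly Borel.

If $\kappa=0$, let $V$ consist of all polynomials of degree at most $k$ in $n+1$ variables, so that $\dim V\le(k+1)^{n+1}$. This space is translation invariant, and the same argument applies with $T\beta=\beta+\gamma-\gamma_*$, whose Jacobian is $1$. ∎

## Appendix II: Proof of Theorem 1

We may set $\sigma=0$ outside $I$. Fix a real Schwartz function $\varphi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Define the Jackson-type kernel

$$
\psi(u)=\sum_{i=1}^r(-1)^{i+1}\binom ri\frac{\varphi(u/i)}{i},
$$

and put $\psi_M(u)=M\psi(Mu)$ and $\sigma^M=\sigma*\psi_M$.

*Smoothing error.* We have

$$
\sigma(t)-\sigma^M(t)=(-1)^r\int\varphi(u)\,\Delta^r_{-u/M}\sigma(t)\,du.
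$$

Let $|t|\le\tau-1$. The range $|u|>M/r$ contributes at most $CDM^{-r}$. On the remaining range, all arguments of $\sigma$ lie in $I$. Minkowski's inequality and $\omega_r(\sigma,|u|/M)_p\le(1+|u|)^r\omega_r(\sigma,1/M)_p$ give

$$
\|\sigma-\sigma^M\|_{L_p[1-\tau,\tau-1]}\le C\big(\omega_r(\sigma,1/M)_p+DM^{-r}\big).
$$

If $\kappa>0$, $\gamma\in\Omega$, and $x$ is uniform on $\mathcal B$, then $\gamma^\top X$ has density at most $C/|w|\le C$. If $\kappa=0$, we use the estimate with $p=\infty$. In either case,

$$
\|\sigma_\gamma-\sigma^M(\gamma^\top X)\|_p\le CE_p(M). \tag{5}
$$

*Reduction to a polynomial.* The function $\sigma^M$ is bounded by $CD$ and has spectrum in $[-M,M]$. By Bernstein's inequality, its $k$th derivative is bounded by $CDM^k$. Take $k=\lceil e^2\tau M\rceil$, and let $q$ be its Taylor polynomial of degree $k-1$ at $0$. On $I$,

$$
|\sigma^M-q|\le CD\frac{(M\tau)^k}{k!}\le CDe^{-k}\le CD(M\delta)^{-(r+d)}.
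$$

Let $\widetilde\psi=\psi_M\mathbb I_{[-\delta/2,\delta/2]}$. The rapid decay of $\psi$ gives $|\sigma*\widetilde\psi-\sigma^M|\le CD(M\delta)^{-(r+d)}$. Thus $\sigma^M$ and $\sigma*\widetilde\psi$ are both within $CD(M\delta)^{-(r+d)}$ of $q$ on $I$.

*The kernel.* Apply Lemma 1 to $q$, and convolve in the bias variable:

$$
K(\gamma,\beta)=\int G\big(\gamma,\beta+(0,u)\big)\,\widetilde\psi(u)\,du.
$$

This vanishes when $|\beta-\gamma|>5\delta/6$. Young's inequality gives the claimed $L_2$ bound, since $\|\widetilde\psi\|_{L_1}\le C$. By Fubini's theorem,

$$
\int K(\gamma,\beta)\sigma_\beta(x)\,d\beta=\int G(\gamma,\beta)\,(\sigma*\widetilde\psi)(\beta^\top X)\,d\beta.
$$

Cauchy–Schwarz on the support of $G(\gamma,\cdot)$ gives $\|G(\gamma,\cdot)\|_{L_1}\le CM^{d/2}$. Since $G$ reproduces $q$, the right side differs from $\sigma^M(\gamma^\top X)$ by at most

$$
CDM^{d/2}(M\delta)^{-(r+d)}\le C\delta^{-(r+d)}DM^{-r}
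$$

for every $x\in\mathcal B$. Together with (5), this proves the theorem. ∎

## Appendix III: Proof of Lemma 2

We use the Bernstein form of Pinelis's inequality [17, Theorem 3.4 and Proposition 2.1]. Let $Y_j$ be independent centered random elements of a separable $L_p$ space, $2\le p<\infty$. If $\|Y_j\|\le a$ and $(p-1)\sum_j\mathbb E\|Y_j\|^2\le v$, then

$$
\mathbb P\Big[\big\|\textstyle\sum_jY_j\big\|\ge y\Big]\le2\exp\Big(-\dfrac{y^2}{2v+2ay/3}\Big).
$$

For $y=\sqrt{2v\ell}+2a\ell/3$, the right side is at most $2e^{-\ell}$.

The coefficient bound follows from the truncation and $kP_{\min}=\ell/u^2$. For the second claim, we may assume by homogeneity that $u\|g\|_{L_2}=1$ and $\sup\|h\|=1$.

Put $Y_j=\vartheta_jh(\xi_j)-\mathbb E[\vartheta_jh(\xi_j)]$. Then

$$
\mathcal E[h]=\int_{\{|g|>\|g\|_{L_2}/u\}}gh\,d\gamma-\sum_jY_j.
$$

The integral has norm at most $(u/\|g\|_{L_2})\int g^2=1$. Also $\|Y_j\|\le2/\ell$, and

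$$
\sum_j\mathbb E\|Y_j\|^2\le4\sum_j\mathbb E\vartheta_j^2\le\frac{4\|g\|_{L_2}^2}{kP_{\min}}=\frac4\ell.
$$

Hence, with probability at least $1-2e^{-\ell}$, we have $\|\mathcal E[h]\|\le\frac73+\sqrt{8(p-1)}\le4\sqrt p$. ∎

## Appendix IV: Proof of Theorem 2

By the triangle inequality, it suffices to take $f=f_N$. Put $\ell=cR/M^d$, where $c\le1/5$ is chosen below. We may assume $\ell\ge1$, since otherwise the probability bounds are vacuous.

*Levels.* Let $J=\lfloor\log_2M\rfloor$. For $0\le t\le J$, define

$$
M_t=2^{-t}M,\qquad\delta_t=\frac{\rho}{2(t+1)^2},\qquad R_t=\Big\lfloor\frac{R}{2(t+1)^2}\Big\rfloor,\qquad\ell_t=(t+1)\ell.
$$

Then $\sum_t\delta_t<\rho$ and $\sum_tR_t\le R$. Since $R\ge5M\ge2(J+1)^2$, we also have $R_t\ge R/(4(t+1)^2)$. Therefore

$$
u_t:=\sqrt{\frac{\ell_t}{R_tP_{\min}}}\le C\sqrt c\,(t+1)^{3/2}M^{-d/2}. \tag{6}
$$

Split the samples into disjoint batches of sizes $R_t$, and give any unused sample the coefficient zero.

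Let $K_t$ be the kernel of Theorem 1 for $(M_t,\delta_t)$, and let $K_{J+1}=0$. Define the remainders $e_t$ by

$$
\sigma_\gamma=e_t(\gamma)+\int K_t(\gamma,\beta)\sigma_\beta\,d\beta. \tag{7}
$$

For $\gamma\in\Omega$, $0\le t\le J+1$ and $2\le p\le\infty$,

$$
\|K_t(\gamma,\cdot)\|_{L_2}\le C(t+1)^{n+1}2^{-td/2}M^{d/2},\qquad\|e_t(\gamma)\|_p\le C2^{(r+1)t}E_p(M). \tag{8}
$$

For $t\le J$, this follows from Theorem 1, $E_p(M_t)\le2^{rt}E_p(M)$, and $\delta_t^{-(r+d)}\le C2^t$. For $t=J+1$, it follows from $\|\sigma_\gamma\|_p\le D\le2^{r(J+1)}DM^{-r}$. The constants $C$ in (6) and (8) do not depend on $c$.

*Construction.* Start with $g_0=\sum_i\theta_iK_0(\gamma_i,\cdot)$, so that $\|g_0\|_{L_2}\le CSM^{d/2}$. Given $g_t$, define the coefficients of batch $t$ and the functional $\mathcal E_t$ as in Lemma 2, with $(g,k,\ell)=(g_t,R_t,\ell_t)$. Then put

$$
g_{t+1}(\beta)=\mathcal E_t[K_{t+1}(\cdot,\beta)].
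$$

By induction, $g_t$ is bounded and Borel, and depends only on the batches before $t$. It vanishes outside the $(\delta_0+\dots+\delta_t)$-neighborhood of $\Upsilon$, which lies in $\Omega$. So every step is well defined, and $g_{J+1}=0$.

Applying $\mathcal E_t$ to (7) at level $t+1$ gives

$$
\int g_t(\gamma)\sigma_\gamma\,d\gamma-\sum_{j\in\text{batch }t}\vartheta_j\sigma_{\xi_j}=\mathcal E_t[e_{t+1}]+\int g_{t+1}(\beta)\sigma_\beta\,d\beta.
$$

Summing over $t$ and using (7) at level $0$ yields the pointwise identity

$$
f_N-F_R=\sum_i\theta_ie_0(\gamma_i)+\sum_{t=0}^J\mathcal E_t[e_{t+1}]. \tag{9}
$$

*Part i).* Condition on the batches before $t$. Apply Lemma 2 to the $L_2$-valued map $\gamma\mapsto K_{t+1}(\gamma,\cdot)$ and to the $L_p$-valued map $e_{t+1}$. All these estimates hold outside an event of probability at most $4\sum_{t\ge0}e^{-(t+1)\ell}\le7e^{-\ell}$.

By (6) and (8), the first estimate gives

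$$
\|g_{t+1}\|_{L_2}\le C\sqrt c\,(t+2)^{n+5/2}2^{-td/2}\|g_t\|_{L_2}.
$$

The factor depending on $t$ is bounded. Fix $c$ so small that the whole multiplier is at most $2^{-(r+2)}$ for every $t$. Then $\|g_t\|_{L_2}\le CSM^{d/2}2^{-(r+2)t}$, and so

$$
u_t\|g_t\|_{L_2}\le CS(t+1)^{3/2}2^{-(r+2)t}. \tag{10}
$$

The second estimate now gives

$$
\|\mathcal E_t[e_{t+1}]\|_p\le C\sqrt p\,S\,(t+1)^{3/2}2^{-t}E_p(M).
$$

These bounds are summable, and the first sum in (9) has norm at most $CSE_p(M)$. This proves the error bound. By Lemma 2 and (10), the coefficients of batch $t$ satisfy $|\vartheta_j|\le u_t\|g_t\|_{L_2}/\ell_t\le CS/\ell\le CSM^d/R$.

*Part ii).* The construction does not depend on the norm in which the error is measured. For fixed $x\in\mathcal B$, repeat the argument with the scalar maps $\gamma\mapsto e_{t+1}(\gamma)(x)$, using Lemma 2 with $p=2$ and (8) with $p=\infty$. With probability at least $1-7e^{-\ell}$, the coefficient bound holds and

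$$
|f_N(x)-F_R(x)|\le CSE_\infty(M). \tag{11}
$$

Let $\eta=M^{-(r+d)/\alpha}$. Choose $\eta$-nets in $\Upsilon$ and $\mathcal B$, of sizes at most $C\eta^{-(n+1)}$ and $C\eta^{-n}$. For each $\gamma$ in the first net, let $F_R^\gamma$ be the approximation constructed for the single neuron $\sigma_\gamma$. A union bound gives (11) and the coefficient bound for all pairs of net points, with the stated probability.

On this event, the absolute values of the coefficients of $F_R^\gamma$ sum to at most $CM^d$. Thus $\sigma_\gamma-F_R^\gamma$ is $\alpha$-Hölder on $\mathcal B$ with constant $CHM^d$, and

$$
\|\sigma_\gamma-F_R^\gamma\|_\infty\le CE_\infty(M)+CHM^d\eta^\alpha=C\big(E_\infty(M)+HM^{-r}\big).
$$

Given any base approximation, move each $\gamma_i$ to a nearest net point $\gamma_i'$. This changes $f_N$ by at most $CSH\eta^\alpha\le CSHM^{-r}$. The network $F_R=\sum_i\theta_iF_R^{\gamma_i'}$ then satisfies both required bounds. ∎

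## Appendix V: Proof of Theorem 3

Fix an axis-parallel cube $Q\subset\mathcal B$ of side $a$, and a smooth $\chi\ge0$ supported in $Q$ with $\int\chi=1$. Fix a closed ball $W\subset\mathbb R^n\setminus\{0\}$ and a number $b$ with $W\times\{b\}\subset\Upsilon$. By convexity, $W$ and $-W$ are disjoint.

Let $h=cR^{-1/(n+1)}$. Since $P$ is bounded, we can take $c$ so small that any two prescribed balls of radius $h$ contain no sample with probability at least $1/2$.

*Part i).* Take $\sigma(t)=M^{-s}\sin(Mt)$ with $M=CR^{1/n}\ge1$. Then $\omega_r(\sigma,u)_\infty\le M^{-s}\min\{2,Mu\}^r\le2^ru^s$. For large $C$, at least $4R$ points $w\in W$ satisfy $Mw\in(2\pi/a)\mathbb Z^n$. The corresponding neurons $\sigma_{(w,b)}$ are orthogonal in $L_2(Q)$, each with squared norm $|Q|M^{-2s}/2$.

The squared norms of the projections of an orthonormal family onto a space of dimension at most $R$ sum to at most $R$. Hence at least half of these neurons have squared distance at least $|Q|M^{-2s}/4$ from any such space. By averaging, one fixed neuron has this property with probability at least $1/2$.

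*Part ii).* The closure of $\Upsilon$ contains a point $(0,b_0)$. Choose a real Schwartz function $\zeta$ with $\zeta(0)>0$ and $|\zeta|,|\zeta'|\le1$, whose Fourier transform vanishes on $[-1,1]$. For every $k$,

$$
\Big|\int\chi(x)\,\zeta(v^\top x+z)\,dx\Big|\le C_k(1+|v|+|z|)^{-k}. \tag{12}
$$

Indeed, Fourier inversion of $\zeta$ and the decay of $\widehat\chi$ give the bound $C_k(1+|v|)^{-k}$. When $|z|\ge2|v|\sup_Q|x|$, the decay of $\zeta$ gives $C_k(1+|z|)^{-k}$.

Let $\delta=R^{-1/(n+1)-\varepsilon}$ and $\sigma(t)=\delta\zeta((t-b_0)/\delta)$. Choose $\gamma\in\Upsilon$ so close to $(0,b_0)$ that $\int\chi\sigma_\gamma\ge\delta\zeta(0)/2$. If no sample is within $h$ of $(0,b_0)$, then (12) gives $|\int\chi F_R|\le C_k\delta R^{A-\varepsilon k}$. For $k>A/\varepsilon$ and large $R$, it follows that $\int\chi(\sigma_\gamma-F_R)\ge c\delta$. Cauchy–Schwarz completes this part.

*Part iii).* For a real polynomial $q$ of degree at most two, let $[q]$ be the sum of the absolute values of its nonconstant coefficients. The van der Corput estimate [18, Proposition 2.1] gives $|\int_Qe^{iq}|\le C[q]^{-1/2}$.

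Fix $\gamma=(w,b)\in\Upsilon$. For $\beta=(v,z)\in\Upsilon_\lambda$, put $q_\pm=(\gamma^\top X)^2\pm(\beta^\top X)^2$. Then $[q_+]\ge|w|^2$. We claim that $[q_-]\ge c\min_\pm|\gamma\pm\beta|$.

To see this, change the sign of $\beta$ if necessary so that $w^\top v\ge0$. Then

$$
\|ww^\top-vv^\top\|_F\ge\frac{|w-v|\,|w+v|}{\sqrt2}\ge\frac{|w-v|\,|w|}{\sqrt2},
\qquad
|b-z|\,|w|\le|bw-zv|+|z|\,|w-v|.
$$

The quadratic and linear parts of $q_-$ are $ww^\top-vv^\top$ and $2(bw-zv)$, so the claim follows.

Take $\sigma(t)=\cos(Mt^2)/(2\tau M)$ and $y(x)=\cos(M(\gamma^\top X)^2)$. If no sample is within $h$ of $\pm\gamma$, then

$$
2\tau M\int_Qy\,(\sigma_\gamma-F_R)\ge\frac{|Q|}2-CM^{-1/2}-C\Lambda(Mh)^{-1/2}.
$$

For $M=C'\Lambda^2/h$ with $C'$ large, the right side is at least $|Q|/4$. Thus $\|\sigma_\gamma-F_R\|_2\ge c/M$.

*Part iv).* Take $\sigma(t)=\sin(mt)/m$ with $m=c_1M$. For $w\in W$, put $\gamma=(w,b)$ and $d_j(w)=\min_\pm|w_j\pm w|$, where $w_j$ is the weight vector of $\xi_j$. For large $m$, the decay of $\widehat\chi$ gives

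$$
m\int\chi\sin(m\gamma^\top X)\,(\sigma_\gamma-F_R)\,dx\ge\frac13-Z(w),
\qquad
Z(w)=\frac{C\Lambda M^n}{R}\sum_j\big(1+m\,d_j(w)\big)^{-n-1}.
$$

If $Z(w)\le1/6$, then $\|\sigma_\gamma-F_R\|_2\ge c/m$. Fix $c_1$ so small that this exceeds $\Lambda/M$. It remains to find such a $w$.

For a constant $k$, choose at least $c(m/k)^n$ points of $W$ separated by $2k/m$. Call one of these points *empty* if $d_j(w)\ge k/m$ for all $j$. Given that $w$ is empty, each sample has density at most $2\sup P$ when $M$ is large. Hence

$$
\mathbb E[Z(w)\mid w\text{ empty}]\le C\Lambda M^n\int_{|v|\ge k/m}(m|v|)^{-n-1}dv\le\frac{C\Lambda}{c_1^nk}.
$$

Fix $k$ so that this is at most $1/60$.

Each point is empty with probability at least $\exp(-CR(k/m)^n)$, which is at least $M^{-1/2}$ for small $c_\Lambda$. So the expected number $\mu$ of empty points tends to infinity with $M$. For large $M$ the excluded regions of distinct points are disjoint, so the emptiness events are pairwise negatively correlated. By Chebyshev's inequality, at least $\mu/2$ points are empty with probability at least $1-4/\mu$.

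By Markov's inequality, the expected number of empty points with $Z(w)>1/6$ is at most $\mu/10$. Their number is therefore below $\mu/2$ with probability at least $4/5$. For large $M$, both events occur with probability at least $1/2$, and then some $w$ has $Z(w)\le1/6$. ∎
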